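\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\topk}{top}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Agg}{Agg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Top-$k$ Sparsification Attains the Near-Optimal Nonconvex Rate in High-Dimensional Federated Learning under Client-level Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsification is used in differentially private federated learning so that the cost of privacy depends on the number $k=pd$ of retained coordinates and not on the model size $d$. The convergence theorem of Shi et al.\ for DP-FedSAM-$\topk_k$ asserts such a dependence, but it ignores the discarded coordinates and fails when $k<d$. We determine the correct dependence in high dimension. Consider $M$ clients with smooth nonconvex losses and bounded gradients, and let $\tau_k$ be the size of what $\topk_k$ removes from a client gradient. We give an efficient algorithm with client-level $(\epsilon,\delta)$-privacy whose squared gradient norm is $\tilde{\mathcal O}(\tau_k^2+\sqrt k/(M\epsilon))$. When $d$ is large, both terms are necessary for every private algorithm. For exactly sparse gradients, this squares the best earlier bound we know of, $\tilde{\mathcal O}((\sqrt k/(M\epsilon))^{1/2})$, and shows that nonconvexity costs only logarithmic factors. A second algorithm needs no sparsity and brings the squared norm of the $k$ largest gradient coordinates down to $\tilde{\mathcal O}((\sqrt k/(M\epsilon))^{4/3})$. The best known efficient rate for dense models is its special case $k=d$.
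\end{abstract}

\section{Introduction}
In Federated Learning (FL), client-level Differential Privacy (DP) is usually obtained by clipping each upload and perturbing the sum with Gaussian noise \cite{mcmahan}. The noise enters all $d$ coordinates, so accuracy deteriorates as models grow. Several private FL methods respond by keeping only $k=pd$ coordinates of an update \cite{hu,cheng,shi}.

Shi et al.\ \cite{shi} combine this idea with Sharpness Aware Minimization (SAM) \cite{foret}. For $T$ rounds, $K$ local steps, $m$ out of $M$ clients per round, clipping threshold $C$ and noise multiplier $\sigma$, their Theorem 3 bounds a weighted average of squared gradient norms by an expression with leading terms
\begin{equation}\label{eq:source}
\mathcal O\Big(\frac1{\sqrt{KT}}+\frac{L^2\sqrt T\sigma^2C^2pd}{m^2\sqrt K}\Big).
\end{equation}
Take $C$ of the order of an unclipped update, calibrate $\sigma$ to the privacy budget, and tune $T$. Then \eqref{eq:source} has order $\sqrt k/(M\epsilon)$, up to logarithms.

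\subsection{Motivation}
For $k=d$, variance reduction already improves this to $(\sqrt d/(M\epsilon))^{4/3}$ \cite{arora,tran,murata}. Both bounds are vacuous once $d\ge(M\epsilon)^2$, so the case of interest for large models is $k\ll d$. There, however, \eqref{eq:source} cannot hold as stated, because it charges nothing for discarding information. Section \ref{sec:disc} gives a counterexample with two clients.

A valid theorem must account for the discarded part. Even if that part is zero, different clients may use different coordinates, and their average gradient can be completely dense. For this case Ghazi et al.\ \cite{ghazi} obtained $(\sqrt k/(M\epsilon))^{1/2}$, far above the order suggested by \eqref{eq:source}. This leads to our question: \emph{what is the best accuracy that top-$k$ structure allows under client-level DP, and can an efficient method reach it without convexity?}

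\subsection{Contributions}
Let $\tau_k$ and $\bar\tau_k$ measure what $\topk_k$ discards from the client gradients and from the global gradient, respectively (Definition \ref{def:res}). Table \ref{tab} lists the rates.
\begin{itemize}
\item We give a method with $k$-sparse uploads whose final model has squared gradient norm $\tilde{\mathcal O}(\tau_k^2+\sqrt k/(M\epsilon))$. The analysis covers client sampling, stochastic gradients and SAM (Theorem \ref{th:one}).
\item We give a variance-reduced method that replaces $d$ by $pd\log(2/p)$ in the rate of \cite{arora}, with the residual $\bar\tau_k^2$ as the only price (Theorem \ref{th:two}). One algorithm attains the better of our two bounds, at the best $k$, without knowing the residuals (Corollary \ref{cor:adapt}).
\item We prove that the first rate is minimax optimal up to logarithms in high dimension, with no restriction on the competing algorithm other than privacy (Theorem \ref{th:lower} and Corollary \ref{cor:minimax}).
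\item We show that unsparsified DP-FedSAM can have constant error even when $\tau_1$ is arbitrarily small (Proposition \ref{pr:dense}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Squared gradient norm. Smoothness, gradient bound and initial gap are constants, and logarithms are omitted.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Rate & Scope\\
\midrule
Shi et al.\ \cite{shi} & $\sqrt k/(M\epsilon)$ & fails for $k<d$\\
Variance reduction \cite{arora,tran,murata} & $(\sqrt d/(M\epsilon))^{4/3}$ & general\\
Lowy et al.\ \cite{lowy} & $d^{4/3}/(M\epsilon)^2$ & bounded search region, exponential time\\
Ghazi et al.\ \cite{ghazi} & $(\sqrt k/(M\epsilon))^{1/2}$ & $\tau_k=0$\\
\midrule
Theorem \ref{th:one} & $\tau_k^2+\sqrt k/(M\epsilon)$ & general, every $k$\\
Theorem \ref{th:two} & $\bar\tau_k^2+(\sqrt k/(M\epsilon))^{4/3}$ & general, every $k$\\
Theorem \ref{th:lower} (lower bound) & $\tau_k^2+\sqrt k/(M\epsilon)$ & all private algorithms, large $d$\\
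\bottomrule
\end{tabular}
\end{table}

\subsection{Organizations}
Sections \ref{sec:rel} and \ref{sec:pre} cover earlier work and definitions. Section \ref{sec:meth} gives the algorithms and Section \ref{sec:th} their guarantees. Section \ref{sec:disc} examines DP-FedSAM on two examples, and Section \ref{sec:con} concludes. The main proofs are in the Appendix.

\section{Related Work}\label{sec:rel}
\noindent\textbf{Client-level private FL.}
DP-FedAvg \cite{mcmahan} has been refined through regularized updates \cite{cheng} and flatness-seeking optimizers \cite{shi,pgn}. If a client is viewed as one record, the problem becomes private empirical risk minimization. There, privatizing gradient differences gives gradient norm $\tilde{\mathcal O}((\sqrt d/(M\epsilon))^{2/3})$ \cite{arora,tran,murata}, which recent work still uses as its benchmark \cite{xu}. A warm start from the exponential mechanism does better when $d<M\epsilon$ \cite{lowy}.

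\smallskip
\noindent\textbf{Flatness and geometry.}
A small Hessian trace or effective rank is known to reduce the dimension dependence of private gradient methods \cite{ma,dpzero}. Exactly sparse gradients force low-rank client Hessians, so our case $\tau_k=0$ is related to these analyses. An arbitrarily small residual destroys this link (Proposition \ref{pr:dense}). Outside privacy, sign descent is understood through $\ell_\infty$ smoothness \cite{balles}, and partial separability is known to allow long steps on many coordinates \cite{richtarik}. Our Lemma \ref{le:descent} is in that spirit, but it allows supports that vary with the model and gradients that are only nearly sparse.

\smallskip
\noindent\textbf{Sparsification and privacy.}
Random compression can save communication in private learning \cite{soteria,chen}, but the privacy error in these results still grows polynomially with $d$. Private greedy coordinate descent has a logarithmic dependence on $d$ for certain convex problems \cite{mangold}. It is also known that averaging per-client top-$k$ vectors can prevent convergence \cite{beznosikov}.

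\smallskip
The work closest to ours, apart from \cite{shi}, is that of Ghazi et al.\ \cite{ghazi}. They obtain nearly optimal rates for sparse mean estimation and convex optimization, and the nonconvex rate in Table \ref{tab} through bias-reduced SGD. Our lower bound adapts their idea of placing hard instances on disjoint blocks. Our second method uses the STORM estimator \cite{storm} and the sensitivity argument of \cite{arora,tran,murata}. The main new ingredients are Lemma \ref{le:descent} and the search over sparsity levels that exploits it.

\section{Preliminary}\label{sec:pre}
\subsection{Federated Learning}
The objective is $f=\frac1M\sum_{i=1}^Mf_i$, where $f_i(w)=\E_\xi F_i(w;\xi)$ and $w\in\R^d$. We are given $w^0$ and $D>0$ with $f(w^0)-\inf f\le D$. The norm $\|\cdot\|$ is Euclidean, and $\clip_C$ is the projection onto the ball of radius $C$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $d$, $M$ and $1/\delta$.

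\subsection{Differential Privacy}
\begin{definition}[Client-level DP]
Two inputs are adjacent if one results from the other by deleting the data of one client. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(U)\in O]\le e^\epsilon\Pr[\mathcal A(U')\in O]+\delta$ for all adjacent $U,U'$ and all events $O$.
\end{definition}
The number $M$ is public, and in our algorithms a client without data uploads zero. Throughout, $M\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$.

\subsection{Local Update Sparsification}
The map $\topk_r$ keeps the $r$ entries of largest magnitude and zeroes the rest. It is the identity for $r\ge d$. We write $p=k/d$ and
\[
\|x\|_{(k)}=\|\topk_k(x)\|=\max\{\langle x,u\rangle:\ \|u\|\le1,\ u\text{ is $k$-sparse}\}.
\]
This is a norm.
\begin{definition}[Residuals]\label{def:res}
Let $\tau_{k,i}=\sup_w\|\nabla f_i(w)-\topk_k(\nabla f_i(w))\|$. The client residual and the global residual are
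\[
\tau_k=\frac1M\sum_{i=1}^M\tau_{k,i},\qquad \bar\tau_k=\sup_w\|\nabla f(w)-\topk_k(\nabla f(w))\|.
\]
\end{definition}
Both are finite when gradients are bounded, and both vanish at $k=d$. If each client's loss involves only $k$ parameters, as with a large embedding table, then $\tau_k=0$ although $\nabla f$ may be dense.

\section{Methodology}\label{sec:meth}
In each round, a set $\mathcal W$ is formed by including every client independently with probability $q=m/M$. Each sampled client uploads a vector $\Delta_i$ of norm at most $C$, and a trusted aggregator releases
\[
\Agg_C(\Delta_i)=\frac1m\Big(\sum_{i\in\mathcal W}\Delta_i+\mathcal N(0,\sigma^2C^2I_d)\Big).
\]
The local work uses $K$ fresh samples to form the ordinary and SAM gradients
\[
g_i(w)=\frac1K\sum_{r=1}^K\nabla F_i(w;\xi_r),\qquad
\tilde g_i(w)=\frac1K\sum_{r=1}^K\nabla F_i\Big(w+\rho\frac{\nabla F_i(w;\xi_r)}{\|\nabla F_i(w;\xi_r)\|};\xi_r\Big),
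\]
with $0/0=0$. Unlike in \cite{shi}, the local model does not move between these samples. The radius $\rho=0$ is allowed. There is a budget of $T\ge2$ rounds, and we offer two options.

\smallskip
\noindent\textbf{Option I (growing sparsity).}
The server keeps the model fixed and averages rounds until it sees a significant direction. The longer it waits, the more coordinates it inspects. At level $j$ it uses the following norm and direction:
\begin{equation}\label{eq:N}
N_1(x)=\|x\|_{(k)},\quad u_1(x)=\frac{\topk_k(x)}{\|x\|_{(k)}};\qquad
N_j(x)=\frac{\|\topk_{jk}(x)\|_1}{\sqrt{jk}},\quad u_j(x)=\frac{\sign(\topk_{jk}(x))}{\sqrt{jk}}\quad(j\ge2).
\end{equation}
Let $L,B,\sigma_l$ be the constants of Section \ref{sec:th}. Given a bound $\tau\ge\tau_k$ and a failure probability $\zeta\in(0,1)$, set
\begin{equation}\label{eq:a}
\Lambda=\log\frac{4dT^2}{\zeta},\quad V=\Lambda B^2\Big(\frac4m+\frac{2k\sigma^2}{m^2}\Big),\quad
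a^2=\max\Big\{\Big(\tau+2L\rho+\frac{2\sigma_l}{\sqrt K}\Big)^2,\ \frac{8LD}T,\ \sqrt{\frac{8LDV}T}\Big\}.
\end{equation}
If $a^2\ge\min\{LD,B^2\}$, return $w^0$. Otherwise let $n=\lceil V/a^2\rceil$, and let $J$ be the power of two in $[LD/a^2,\,2LD/a^2)$. Starting at $w=w^0$, repeat the following \emph{search}.
\begin{enumerate}
\item For $j=1,2,4,\dots,J$:
\begin{enumerate}
\item Run rounds $\Agg_B\big(\clip_B(\topk_k(\tilde g_i(w)))\big)$ until this search has used $jn$ rounds in total. Let $\bar z_j$ be their average.
\item If $N_j(\bar z_j)\ge10a$, set $w\leftarrow w-(ja/L)\,u_j(\bar z_j)$ and begin a new search.
\end{enumerate}
\item If no level passes the test, return $\hat w=w$.
\end{enumerate}
The current model is also returned if the budget of $T$ rounds runs out.

A direction at level $j$ takes $j$ times longer to detect than one at level $1$. It is spread over $jk$ coordinates, however, and each client is sensitive to only about $k$ of them. A step $j$ times longer is therefore safe, and the guaranteed progress per round is the same at every level.

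\smallskip
\noindent\textbf{Option II (fixed sparsity with variance reduction).}
Here uploads are dense and the server sparsifies its step. Put $H=\lfloor T/2\rfloor$, $\varsigma=\sigma_l/\sqrt K$, and
\begin{gather}
\nu=\frac1{mT}+\frac{4\sigma^2pd\log(2/p)}{m^2T},\qquad
G=\max\Big\{B,\ \min\Big\{\frac{\varsigma^{3/2}}{(LD\nu)^{1/4}},\frac{\varsigma}{\nu^{1/4}}\Big\}\Big\},\label{eq:nu}\\
\eta=\min\Big\{\sqrt{\frac D{LT}},\ \frac1T\Big(\frac{D^2}{LG\nu}\Big)^{1/3}\Big\},\qquad \beta=\frac{L\eta}G.\nonumber
\end{gather}
If $\beta>1$, return $w^0$. Otherwise proceed as follows.
\begin{enumerate}
\item Let $v^0$ be the average of $H$ rounds $\Agg_{2G}(\clip_{2G}(\tilde g_i(w^0)))$.
\item For $t=1,\dots,H-1$, set $w^t=w^{t-1}-\eta u_1(v^{t-1})$ and
\[
v^t=(1-\beta)v^{t-1}+\Agg_{3\beta G}\Big(\beta\clip_{2G}(\tilde g_i(w^t))+(1-\beta)\clip_{L\eta}\big(g_i(w^t)-g_i(w^{t-1})\big)\Big),
\]
where the two values of $g_i$ use the same samples.
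\item Return $\hat w=w^t$, with $t$ uniform among the $\lceil H/2\rceil$ indices that have the smallest $\|v^t\|_{(k)}$.
\end{enumerate}

\section{Theoretical Analysis}\label{sec:th}
\begin{assumption}[Smoothness]\label{a1}
Every $\nabla F_i(\cdot;\xi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
For all $i$ and $w$, $\E_\xi\nabla F_i(w;\xi)=\nabla f_i(w)$ and $\E_\xi\|\nabla F_i(w;\xi)-\nabla f_i(w)\|^2\le\sigma_l^2$.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{a3}
For all $i$ and $w$, $\|\nabla f_i(w)\|\le B$.
\end{assumption}
These are the assumptions of \cite{shi}, with smoothness imposed per sample as it is used in the proofs there. We need no separate bound on heterogeneity.

\subsection{Privacy Analysis}
\begin{theorem}[Privacy]\label{th:priv}
Each option is a post-processing of at most $T$ adaptively chosen Gaussian mechanisms with sampling rate $q$ and noise multiplier $\sigma$. For $q=1$, it is $(\epsilon,\delta)$-DP when $\sigma^2=8T\log(1/\delta)/\epsilon^2$. This holds on all inputs, whether or not they satisfy the assumptions.
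\end{theorem}
\begin{remark}\label{re:cal}
For $q<1$, \cite[Theorem 1]{abadi} gives absolute constants $c_1,c_2$ such that this composition is $(\epsilon,\delta)$-DP if $\epsilon<c_1q^2T$ and $\sigma=c_2q\sqrt{T\log(1/\delta)}/\epsilon$. In both cases,
\[
\frac{\sigma}{m\sqrt T}=\mathcal O\Big(\frac{\sqrt{\log(1/\delta)}}{M\epsilon}\Big).
\]
\end{remark}

\subsection{Convergence Analysis}
The analysis of Option I rests on a descent inequality in which curvature is paid only on the $k$ largest coordinates of the step.
\begin{lemma}[Top-$k$ descent inequality]\label{le:descent}
If every $f_i$ is $L$-smooth, then for all $w,v\in\R^d$,
\[
f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+2L\|v\|_{(k)}^2+4\tau_k\|v\|.
\]
\end{lemma}

\begin{theorem}[Convergence of Option I]\label{th:one}
Under Assumptions \ref{a1}--\ref{a3}, let $1\le k\le d$ and $\tau\ge\tau_k$. With probability at least $1-\zeta$, Option I returns $\hat w$ with $\|\nabla f(\hat w)\|^2\le169a^2\log_2T$. In particular,
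\[
\|\nabla f(\hat w)\|^2\le\mathcal O(\log T)\cdot\Bigg(
\underbrace{\frac{LD}T+B\sqrt{\frac{LD\Lambda}{mT}}}_{\text{Optimization}}
+\underbrace{L^2\rho^2+\frac{\sigma_l^2}K}_{\text{Local gradients}}
+\underbrace{\tau^2}_{\text{Sparsification}}
+\underbrace{\frac{\sigma B}m\sqrt{\frac{LD\Lambda\,pd}T}}_{\text{Noise}}\Bigg).
\]
\end{theorem}
\begin{remark}
With the calibration of Remark \ref{re:cal}, the noise term is $\mathcal O(B\sqrt{LD\Lambda k\log(1/\delta)}/(M\epsilon))$. It depends on $T$ and $d$ only through the logarithm $\Lambda$. The first two groups can be made as small as desired by increasing $T$ and $K$ and taking $\rho=\mathcal O(1/\sqrt T)$, as in \cite{shi}. Increasing $K$ costs neither privacy nor communication.
\end{remark}

\begin{theorem}[Convergence of Option II]\label{th:two}
Under Assumptions \ref{a1}--\ref{a3}, for every $1\le k\le d$ and with $\nu$ from \eqref{eq:nu},
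\[
\E\|\nabla f(\hat w)\|_{(k)}^2=\mathcal O\Big(\frac{LD}T+L^2\rho^2+(LDB\nu)^{2/3}+B^2\nu+\Big(\sigma_l\sqrt{\frac{LD}K}+\frac{\sigma_l^2}K\Big)\sqrt\nu\Big).
\]
The same bound plus $\bar\tau_k^2$ holds for $\E\|\nabla f(\hat w)\|^2$.
\end{theorem}
\begin{remark}
After calibration, $\nu=1/(mT)+\mathcal O(pd\log(2/p)\log(1/\delta)/(M\epsilon)^2)$. For $p=1$ and large $T,K$, this recovers the rate of \cite{arora} with no extra logarithm. For $p<1$, the factor $pd$ of \eqref{eq:source} appears with a better exponent, and on the $k$ largest gradient coordinates it needs no residual term.
\end{remark}

\begin{corollary}[Unknown sparsity]\label{cor:adapt}
Suppose Assumptions \ref{a1}--\ref{a3} hold and clients can evaluate $\nabla f_i$ exactly. Treat $L,B,D$ as constants. There is an $(\epsilon,\delta)$-DP algorithm, using polynomially many gradient evaluations and no knowledge of the residuals, with
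\[
\E\|\nabla f(\hat w)\|^2=\tilde{\mathcal O}\Bigg(\min_{1\le k\le d}\ \min\Big\{\tau_k^2+\frac{\sqrt k}{M\epsilon},\ \ \bar\tau_k^2+\Big(\frac{\sqrt k}{M\epsilon}\Big)^{4/3}\Big\}\Bigg).
\]
\end{corollary}

\subsection{Optimality Analysis}
Let $\mathcal F(k,\tau)$ be the class of instances that satisfy Assumptions \ref{a1}--\ref{a3} with $\sigma_l=0$, have $f(0)-\inf f\le D$, and have $\tau_k\le\tau$. The algorithm in the next theorem may read all client functions in full and compute without limit. Only its output must be private.

\begin{theorem}[Lower bound]\label{th:lower}
Let $\delta\le1/(120M)$, $\tau^2\le LD\le B^2$ and $M\epsilon\ge2B\sqrt{k/(LD)}$. Every $(\epsilon,\delta)$-DP algorithm satisfies the following.
\begin{enumerate}
\item[(i)] If $d\ge72M\epsilon\sqrt k$, some convex instance in $\mathcal F(k,0)$ has $\E\|\nabla f(\hat w)\|^2\ge10^{-4}B\sqrt{LDk}/(M\epsilon)$.
\item[(ii)] If $d\ge36(M\epsilon)^2$, some convex instance in $\mathcal F(k,\tau)$ has $\E\|\nabla f(\hat w)\|^2\ge10^{-5}\tau^2$.
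\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Assume the parameter conditions of Theorem \ref{th:lower} and $d\ge36(M\epsilon)^2$. Then
\[
\inf_{(\epsilon,\delta)\text{-DP}}\ \sup_{\mathcal F(k,\tau)}\E\|\nabla f(\hat w)\|^2=\tilde\Theta\Big(\tau^2+\frac{B\sqrt{LDk}}{M\epsilon}\Big),
\]
and Option I attains this rate in $M$ rounds. For $\tau=0$, it suffices that $d\ge72M\epsilon\sqrt k$.
\end{corollary}
\begin{remark}
The lower bound uses convex losses, while the upper bound allows nonconvex ones. In this regime the two classes therefore have the same rate up to logarithms. The condition on $M\epsilon$ only excludes a range where the rate would be of order $LD$ or more, which the initial point already achieves.
\end{remark}

\section{Discussion on DP-FedSAM}\label{sec:disc}
We report no experiments. Two examples explain why both the theorem and the algorithm of \cite{shi} have to change. The first is of the type used in \cite{beznosikov}.

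\begin{proposition}\label{pr:false}
Theorem 3 of \cite{shi} does not hold for $p<1$.
\end{proposition}
\begin{proof}
Take $M=m=d=2$, $k=1$, $\sigma=\sigma_l=0$, $w^0=0$, and $f_{1,2}(w)=\pm2w_1+\sin w_2$. After $K$ local SAM steps of size $\eta$, the first coordinate of a client's update is $\mp2\eta K$, and the second has magnitude at most $\eta K$. Both clients keep the first coordinate, and their uploads cancel. Hence $w^t=0$ and $\|\nabla f(w^t)\|=1$ for all $t$. For $C\ge3\eta K$ nothing is clipped, so the weights in that theorem equal $1$. Its left side is then $1$, while its right side tends to $0$ as $T\to\infty$.
\end{proof}

\begin{proposition}\label{pr:dense}
Let $0<\tau\le1\le M\epsilon$ and $d\ge(4M\epsilon/\tau)^2$. There is an instance in $\mathcal F(1,\tau)$, with $L,B,D\le3$, on which unsparsified DP-FedSAM started at $0$ has $\E\|\nabla f(w^t)\|^2\ge1/8$ for all $t\le T$. This holds for every learning rate and every $K,\rho,C,T$, provided $\sigma\ge q\sqrt T/\epsilon$.
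\end{proposition}
\begin{proof}
Write $w=(w_1,w')$ and $\psi(y)=\sqrt{1+\|y\|^2}$. Give every client the loss $f(w)=\psi(w_1-1-\tau\psi(w'))$. Differentiation gives the stated constants and $\|\nabla_{w'}f\|\le\tau$. Moreover, $\|\nabla f(w)\|^2\ge1/2$ whenever $w_1\le\tau\|w'\|$.

The iterate is $w^t=X+(\sigma C/m)\sqrt t\,Z$, where $\|X\|\le Ct$ and $Z=(Z_1,Z')$ is standard Gaussian. With probability at least $1/4$, we have $Z_1\le0$ and $\|Z'\|\ge\sqrt d/2$; the latter uses Chebyshev's inequality and $d\ge16$. Since $\sigma/m\ge\sqrt t/(M\epsilon)$, on this event $w_1^t-\tau\|w'^t\|\le2Ct-Ct\,\tau\sqrt d/(2M\epsilon)\le0$.
\end{proof}
On the same instance, Option I achieves $\tilde{\mathcal O}(\tau^2+1/(M\epsilon))$. The Hessian at $0$ has trace at least $\tau(d-1)/\sqrt2$, so this guarantee does not come from a bound on the trace.

\section{Conclusion}\label{sec:con}
In high dimension, the optimal squared gradient norm under client-level DP is $\tilde\Theta(\tau_k^2+\sqrt k/(M\epsilon))$, with or without convexity. It is attained by top-$k$ uploads together with a server step whose sparsity grows with the waiting time. We have not determined the logarithmic factors, the rate in lower dimension, or the exact dependence on $D$ when $LD>B^2$. We also make no optimality claim for Option II.

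\appendices
\section{Main Proof}
\subsection{Preliminary Lemmas}
\begin{lemma}[Vector Bernstein inequality, \cite{pinelis}]\label{le:bern}
Let $X_r$ be independent mean-zero vectors in $\R^d$ with $\|X_r\|\le c$ and $\sum_r\E\|X_r\|^2\le s^2$. Then
\[
\Pr\Big[\Big\|\sum_rX_r\Big\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2s^2+2ct/3}\Big).
\]
\end{lemma}

\begin{lemma}\label{le:gauss}
If $Z\sim\mathcal N(0,I_d)$, then $\E\|Z\|_{(k)}^2\le4k\log(2d/k)$.
\end{lemma}
\begin{proof}
Apply Jensen's inequality to the expectation and then to the average over the $k$ largest entries. This gives $\exp(\E\|Z\|_{(k)}^2/(4k))\le\frac1k\sum_{l=1}^d\E e^{Z_l^2/4}=\sqrt2\,d/k$.
\end{proof}

The next lemma is the standard fingerprinting argument \cite{dssuv}. We prove the form we need.
\begin{lemma}\label{le:fp}
Let $n=\max\{1,\lfloor\sqrt k/(36\epsilon)\rfloor\}$ and $\delta\le1/(120n)$. Draw $\mu$ uniformly from $[-1,1]^k$. Given $\mu$, draw $x_1,\dots,x_n\in\{\pm1\}^k$ with independent entries and $\E[x_i\mid\mu]=\mu$, and let $\bar x$ be their average. If $y$ is the output of an algorithm that is $(\epsilon,\delta)$-DP under deletion of any $x_i$, then $\E\|y-\bar x\|^2\ge k/8$.
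\end{lemma}
\begin{proof}
Suppose first that $n=1$. If $x_1$ is deleted, the output is independent of $x_1$, and the event $y_lx_{1l}\le0$ has probability at least $1/2$. With $x_1$ present, its probability is at least $e^{-1}(1/2-\delta)\ge1/8$. On this event $(y_l-x_{1l})^2\ge1$. Summing over $l$ gives the claim.

Now let $n>1$, so that $n\le\sqrt k/(36\epsilon)$. Projecting $y$ onto $[-1,1]^k$ cannot increase the error, so assume it lies there. Differentiating the probability mass function of the data gives
\[
\E\Big[y_l\sum_i(x_{il}-\mu_l)\,\Big|\,\mu\Big]=(1-\mu_l^2)\,\partial_{\mu_l}\E[y_l\mid\mu].
\]
Put $Z_i=\langle y,x_i-\mu\rangle$. Integration by parts yields $\sum_i\E Z_i=2\E\langle y,\mu\rangle$, and hence $\E\langle y,\bar x\rangle=(\frac12+\frac1n)\sum_i\E Z_i$.

Define $Z_i'$ in the same way from the output with $x_i$ deleted. Then $\E Z_i'=0$ and $\E|Z_i'|\le\sqrt k$. Both variables are bounded by $2k$ in absolute value. Integrating the DP inequality over the tails of their positive and negative parts gives
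\[
\E Z_i\le e^\epsilon\E(Z_i')_+-e^{-\epsilon}\E(Z_i')_-+4k\delta\le\sinh(\epsilon)\sqrt k+4k\delta\le1.2\,\epsilon\sqrt k+4k\delta.
\]
Thus $2\E\langle y,\bar x\rangle\le3.6\,n\epsilon\sqrt k+12nk\delta\le k/5$. Since $\E\|\bar x\|^2\ge\E\|\mu\|^2=k/3$, the error is at least $k/3-k/5\ge k/8$.
\end{proof}

\subsection{Proof of Privacy Analysis}
\begin{proof}[Proof of Theorem \ref{th:priv}]
Every upload to $\Agg_C$ has norm at most $C$ by construction. In step 2 of Option II this follows from $2\beta G+L\eta=3\beta G$. All query points, stopping decisions and outputs depend on the data only through earlier aggregates. For $q=1$, one round is $(\lambda,\lambda/(2\sigma^2))$-R\'enyi DP for all $\lambda>1$. These parameters add under adaptive composition, and $(\lambda,r)$-R\'enyi DP implies $(r+\log(1/\delta)/(\lambda-1),\delta)$-DP \cite{mironov}. Here
\begin{equation}\label{eq:rdp}
r=\frac{\lambda\epsilon^2}{16\log(1/\delta)}.
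\end{equation}
The choice $\lambda=1+2\log(1/\delta)/\epsilon$ makes both summands at most $\epsilon/2$.
\end{proof}

\subsection{Proof of Convergence Analysis}
\begin{proof}[Proof of Lemma \ref{le:descent}]
Fix $i$ and $v$, and put $A=\sqrt2\|v\|_{(k)}$ and $E=2\tau_{k,i}\|v\|$. For any $x,y$, the vector $h=\nabla f_i(x)-\nabla f_i(y)$ lies within $2\tau_{k,i}$ of a $2k$-sparse vector. Hence $\|h-\topk_{2k}(h)\|\le2\tau_{k,i}$. Since $\|v\|_{(2k)}\le A$, we obtain
\begin{equation}\label{eq:pair}
\langle\nabla f_i(x)-\nabla f_i(y),v\rangle\le A\,\|\nabla f_i(x)-\nabla f_i(y)\|+E.
\end{equation}

We next bound how much the gradient changes along $v$, by an interpolation argument as in Landau's inequality. Let
\[
\phi(x)=f_i(x+v)-f_i(x)=\int_0^1\langle\nabla f_i(x+sv),v\rangle\,ds.
\]
By \eqref{eq:pair} and smoothness, $\phi(w+u)-\phi(w)\le AL\|u\|+E$ for every $u$. The function $\phi$ is $2L$-smooth, so also $\phi(w+u)-\phi(w)\ge\langle\nabla\phi(w),u\rangle-L\|u\|^2$. Take $u$ of length $\ell$ in the direction of $\nabla\phi(w)$. Then
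\[
\|\nabla f_i(w+v)-\nabla f_i(w)\|=\|\nabla\phi(w)\|\le\inf_{\ell>0}\Big(AL+\frac E\ell+L\ell\Big)=AL+2\sqrt{LE}.
\]
A second application of \eqref{eq:pair} now gives
\[
\langle\nabla f_i(w+v)-\nabla f_i(w),v\rangle\le LA^2+2A\sqrt{LE}+E\le2LA^2+2E=4L\|v\|_{(k)}^2+4\tau_{k,i}\|v\|.
\]
Replace $v$ by $sv$, divide by $s$, and integrate over $s\in(0,1]$. This proves the inequality for $f_i$ with $\tau_{k,i}$. Averaging over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
Smoothness and Assumption \ref{a3} give $\|\nabla f(w^0)\|^2\le\min\{2LD,B^2\}$. This settles the case $a^2\ge\min\{LD,B^2\}$, so assume the contrary. By \eqref{eq:a}, we have $\tau_k\le a$ and $4J\le T$.

Each $N_j$ in \eqref{eq:N} is a norm. For all $x,y$, with $u=u_j(x)$, the definitions give
\begin{equation}\label{eq:facts}
N_j(y)\le\min\{\|y\|,\sqrt{jk}\,\|y\|_\infty\},\quad
\langle x,u\rangle=N_j(x),\quad |\langle y,u\rangle|\le N_j(y),\quad \|u\|\le1,\quad\|u\|_{(k)}^2\le\frac1j.
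\end{equation}

\emph{Step 1: bias of a round.} Fix $w$, and write $x=\tilde g_i(w)$ and $y=\nabla f_i(w)$. Since $\topk_k(x)$ is a nearest $k$-sparse vector to $x$,
\[
\|\topk_k(x)-y\|\le\|\topk_k(y)-x\|+\|x-y\|\le\tau_{k,i}+2\|x-y\|.
\]
Clipping projects onto a ball that contains $y$, so it does not increase this distance. Assumptions \ref{a1} and \ref{a2} give $\E\|x-y\|\le L\rho+\sigma_l/\sqrt K$. The mean of a round is therefore within $\tau_k+2L\rho+2\sigma_l/\sqrt K\le a$ of $\nabla f(w)$.

\emph{Step 2: accuracy of all tests.} Condition on the history at the start of a search at $w$. For the analysis, generate all $Jn$ rounds of this search, including any that go unused. Then $\bar z_j-\nabla f(w)$ is the sum of the bias, a sampling error, and Gaussian noise $\chi$.

The entries of $\chi$ have variance $\sigma^2B^2/(m^2jn)$. Except with probability $2de^{-\Lambda}$,
\[
\|\chi\|_\infty^2\le\frac{2\Lambda\sigma^2B^2}{m^2jn}\le\frac V{jkn}\le\frac{a^2}{jk}.
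\]
Put $S=jnm$, so that $S\ge4\Lambda B^2/a^2$. The sampling error is $1/S$ times a sum of independent centered vectors, one for each client and round. They have norm at most $2B$ and total variance at most $SB^2$. By Lemma \ref{le:bern} and $a\le B$, the sampling error has norm greater than $a$ with probability at most $2\exp(-3Sa^2/(10B^2))\le2e^{-\Lambda}$.

There are at most $T$ searches, each with at most $T$ levels. By a union bound and \eqref{eq:facts}, with probability at least $1-4dT^2e^{-\Lambda}=1-\zeta$ every test satisfies
\begin{equation}\label{eq:good}
N_j\big(\bar z_j-\nabla f(w)\big)\le3a.
\end{equation}
We assume \eqref{eq:good} from now on.

\emph{Step 3: number of rounds.} If level $j$ passes, then $\langle\nabla f(w),u_j(\bar z_j)\rangle\ge7a$. By Lemma \ref{le:descent} and \eqref{eq:facts}, the step changes $f$ by at most
\[
-\frac{7ja^2}L+2L\Big(\frac{ja}L\Big)^2\frac1j+4a\,\frac{ja}L=-\frac{ja^2}L.
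\]
This search used $jn$ rounds. The total decrease is at most $D$, so all successful searches together use at most $nLD/a^2$ rounds. One further search uses at most $Jn$. The round count is thus always at most
\[
\frac{3LD}{a^2}\Big(\frac V{a^2}+1\Big)\le\frac{3T}8+\frac{3T}8<T.
\]
The algorithm therefore ends with a search in which every level fails, and $f(\hat w)\le f(w^0)$.

\emph{Step 4: the large coordinates.} Let $g=\nabla f(\hat w)$. By \eqref{eq:good}, $N_j(g)\le13a$ for $j=1,2,4,\dots,J$. Let $g_1^*\ge g_2^*\ge\cdots$ be the magnitudes of the entries of $g$, padded with zeros. Then $g^*_{jk}\le13a/\sqrt{jk}$ at each of these levels. The first $k$ entries contribute at most $169a^2$ to $\|g\|^2$. So does each band of ranks $jk+1,\dots,2jk$. Hence
\[
\|\topk_{Jk}(g)\|^2\le169a^2(1+\log_2J).
\]

\emph{Step 5: the remaining coordinates.} Let $x=g-\topk_{Jk}(g)$. Then $\langle g,x\rangle=\|x\|^2$ and $\|x\|_{(k)}^2\le169a^2/J$. Apply Lemma \ref{le:descent} at $\hat w$ with $v=-\lambda x$ and $\lambda=J/(13L)$. Since $f(\hat w+v)-f(\hat w)\ge-D$,
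\[
\|x\|^2\le\frac D\lambda+2L\lambda\|x\|_{(k)}^2+4a\|x\|\le13a^2+26a^2+4a\|x\|.
\]
It follows that $\|x\|\le9a$. Together with Step 4, this gives $\|g\|^2\le169a^2(2+\log_2J)\le169a^2\log_2T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
If $\beta>1$, then $LD/T\ge L^2\eta^2>B^2$ and the claim is trivial. Assume $\beta\le1$, and put $e^t=v^t-\nabla f(w^t)$.

\emph{Step 1: tracking error.} Clipping is nonexpansive, $\|\tilde g_i-g_i\|\le L\rho$, and $(s-G)_+\le s^2/(4G)$ for $s\ge0$. Since $\|\nabla f_i\|\le G$,
\[
\|\E\clip_{2G}(\tilde g_i)-\nabla f_i\|\le L\rho+\E\big(\|g_i-\nabla f_i\|-G\big)_+\le L\rho+\frac{\varsigma^2}{4G}=:b.
\]
The clipping at $L\eta$ is inactive by Assumption \ref{a1}. Thus
\[
e^0=b^0+s^0+\chi^0,\qquad e^t=(1-\beta)e^{t-1}+\beta b^t+s^t+\chi^t.
\]
Here $\|b^t\|\le b$, the $s^t$ are martingale differences, and the $\chi^t$ are independent isotropic Gaussians. We have $\E\|s^0\|^2\le4G^2/(mH)$ and $\E\|s^t\|^2\le9\beta^2G^2/m$ for $t\ge1$. The entries of $\chi^0$ have variance $4G^2\sigma^2/(m^2H)$, and those of $\chi^t$ have variance $9\beta^2G^2\sigma^2/m^2$.

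Unroll the recursion and put $\Gamma=G^2(4/H+9\beta)$. The bias terms form a convex combination, so their sum has norm at most $b$. The martingale part has second moment at most $\Gamma/m$. The Gaussian part has deterministic weights, so it is isotropic with variance at most $\Gamma\sigma^2/m^2$ per entry. Lemma \ref{le:gauss} and \eqref{eq:nu} give
\begin{equation}\label{eq:track}
\E\|e^t\|_{(k)}^2\le3b^2+3\Gamma T\nu=\mathcal O(b^2+G^2\nu+L\eta GT\nu).
\end{equation}

\emph{Step 2: descent.} Define $w^H$ by one more step. Each direction $u_1(v^t)$ is $k$-sparse with norm at most $1$, so smoothness gives
\[
f(w^{t+1})\le f(w^t)-\eta\|v^t\|_{(k)}+\eta\|e^t\|_{(k)}+\frac{L\eta^2}2.
\]
Summing over $t$, we have on every sample path
\[
Y:=\frac1H\sum_{t<H}\|v^t\|_{(k)}\le\frac D{\eta H}+\frac{L\eta}2+\frac1H\sum_{t<H}\|e^t\|_{(k)}.
\]

\emph{Step 3: the output.} Every eligible index has $\|v^t\|_{(k)}\le2Y$ and is chosen with probability at most $2/H$. By Jensen's inequality and \eqref{eq:track},
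\[
\E\|\nabla f(\hat w)\|_{(k)}^2\le8\E Y^2+\frac4H\sum_{t<H}\E\|e^t\|_{(k)}^2
=\mathcal O\Big(\frac{D^2}{\eta^2T^2}+L^2\eta^2+L\eta GT\nu+G^2\nu+b^2\Big).
\]
With our $\eta$, this is
\[
\mathcal O\Big(\frac{LD}T+L^2\rho^2+(LDG\nu)^{2/3}+G^2\nu+\frac{\varsigma^4}{G^2}\Big).
\]
With our $G$, the last three terms are $\mathcal O((LDB\nu)^{2/3}+B^2\nu+\varsigma\sqrt{LD\nu}+\varsigma^2\sqrt\nu)$. Finally, $\|\nabla f\|^2\le\|\nabla f\|_{(k)}^2+\bar\tau_k^2$ everywhere.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Let $k$ range over $d$ and the powers of two below $d$. For each $k$, run Option II once, and run Option I for each guess $\tau=B2^{-l}$ with $0\le l\le\lceil\log_2M\rceil$. This makes $P=\mathcal O(\log(2d)\log M)$ runs. Use $m=M$, $\rho=\sigma_l=0$, $T=M^2$, $\zeta=1/M$ and $\sigma^2=16PT\log(1/\delta)/\epsilon^2$ in all of them.

For each of the $P$ outputs $w$, release $\|\frac1M\sum_i\clip_B(\nabla f_i(w))\|$ plus Gaussian noise of variance $16PB^2\log(1/\delta)/(M\epsilon)^2$. Return the output with the smallest released value. This statistic has sensitivity $B/M$, so the total R\'enyi cost equals \eqref{eq:rdp} and the procedure is $(\epsilon,\delta)$-DP.

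The selected gradient norm exceeds the smallest one by at most twice the largest noise magnitude. The square of this excess has expectation $\tilde{\mathcal O}((M\epsilon)^{-2})$. Rounding $k$ up to the grid at most doubles it and does not increase either residual. Some guess lies in $[\tau_k,2\tau_k+B/M]$. Theorems \ref{th:one} and \ref{th:two} for the corresponding runs now give the bound, since the failure event contributes at most $B^2/M$. The term $B^2\nu$ is dominated up to logarithms when $k\le(M\epsilon)^2$, and the bound is trivial for larger $k$.
\end{proof}

\subsection{Proof of Optimality Analysis}
\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) Take $n$ from Lemma \ref{le:fp}, so that $\sqrt k/(72\epsilon)\le n\le\sqrt k/\epsilon$. Put
\[
\gamma=\sqrt{LD}/B\le1,\qquad R=\lceil n/\gamma\rceil\le2n/\gamma\le M,\qquad Q=\lfloor M/R\rfloor\ge\frac{\gamma M}{4n}.
\]
Since $Qk\le Mk/n\le72M\epsilon\sqrt k\le d$, we can choose $Q$ disjoint blocks $w_{[1]},\dots,w_{[Q]}$ of $k$ coordinates each. Assign $R$ clients to each block, and give any remaining clients the zero loss. On $\R^k$, define the Huber function
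\[
h(y)=\max_{\|z\|\le B/2}\Big\{\langle z,y\rangle-\frac{\|z\|^2}{2L}\Big\}.
\]
It is convex and $L$-smooth, with $h(0)=0$ and $\|\nabla h\|\le B/2$.

Independently for each block $r$, draw $x_{r,1},\dots,x_{r,n}$ as in Lemma \ref{le:fp}. Give $n$ clients of the block the losses
\[
h(w_{[r]})-\frac B{2\sqrt k}\langle x_{r,i},w_{[r]}\rangle,\qquad i=1,\dots,n,
\]
and give its other clients the loss $h(w_{[r]})$. All client gradients are $k$-sparse and have norm at most $B$. The objective is
\[
f(w)=\frac RM\sum_{r=1}^Q\big(h(w_{[r]})-\langle z_r,w_{[r]}\rangle\big),\qquad z_r=\frac{nB}{2R\sqrt k}\,\bar x_r,\qquad\|z_r\|\le\frac{\gamma B}2.
\]
By the definition of $h$, each summand is at least $-\|z_r\|^2/(2L)$. Hence $f(0)-\inf f\le\gamma^2B^2/(8L)\le D$, and every draw lies in $\mathcal F(k,0)$.

Put $y_r=\frac{2R\sqrt k}{nB}\nabla h(\hat w_{[r]})$. Block $r$ of $\nabla f(\hat w)$ equals $\frac{nB}{2M\sqrt k}(y_r-\bar x_r)$. The vector $y_r$ is a private function of the data of block $r$, with the other blocks serving as independent randomness. Lemma \ref{le:fp} gives
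\[
\E\|\nabla f(\hat w)\|^2\ge Q\cdot\frac{n^2B^2}{4M^2k}\cdot\frac k8\ge\frac{\gamma nB^2}{128M}\ge\frac{B\sqrt{LDk}}{9216\,M\epsilon}.
\]
Some draw attains at least this average.

(ii) Assume $\tau>0$, and let $k'=\lfloor(M\epsilon/2)^2\rfloor$. Since $M\epsilon\ge2$, we have $k'\ge(M\epsilon)^2/8$. Apply (i) with $(k,B,D)$ replaced by $(k',\tau,\tau^2/L)$. Its hypotheses hold because $M\epsilon\ge2\sqrt{k'}$ and $72M\epsilon\sqrt{k'}\le36(M\epsilon)^2\le d$. In the resulting instance all client gradients have norm at most $\tau\le B$, and the gap is at most $D$. It therefore belongs to $\mathcal F(k,\tau)$. Its error is at least $10^{-4}\tau^2/\sqrt8\ge10^{-5}\tau^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Since $M\epsilon\ge2\sqrt k$, the dimension condition of Theorem \ref{th:lower}(ii) implies that of (i). The lower bound follows. For the upper bound, run Option I with $m=T=M$, $\rho=0$, $\zeta=M^{-2}$, and $\sigma$ from Theorem \ref{th:priv}. The hypotheses give $2B/M\le\sqrt{LD}\le B$. Thus $LD/T$, $B\sqrt{LD/(mT)}$ and the failure contribution $\zeta B^2$ are each at most $B\sqrt{LD}/M$. Theorem \ref{th:one} yields
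\[
\E\|\nabla f(\hat w)\|^2=\mathcal O\Bigg(\log M\cdot\Big(\tau^2+\frac{B\sqrt{LDk\log(dM)\log(1/\delta)}}{M\epsilon}\Big)\Bigg).\qedhere
\]
\end{proof}
\end{document}
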